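# A Phase Transition in Robust Downlink Transmission with Norm-Bounded, Time-Varying Channel Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a $K$-user MISO downlink whose transmitter knows each channel only up to a ball of radius proportional to $\epsilon$. The errors may change from symbol to symbol, and each receiver knows its own channel. Earlier tightness results compare robust beamforming with its semidefinite relaxation; here the comparison is with all codes. Assume that robust beamforming is feasible at the SINR target $K-1$ and that the power satisfies $P\ge\epsilon^{-2}$. We prove that the sum capacity is

$$\log P+\max\Big\{(K-1)a,\ \Big(\tfrac12+\tfrac13+\dots+\tfrac1K\Big)(a+\ell)\Big\},\qquad a=\log\epsilon^{-2},\quad \ell=\log\log(16+P\epsilon^2),$$

up to an additive $O(1+\log\ell)$, uniformly in $P$ and $\epsilon$. The two expressions cross when $\epsilon^2$ is an explicit negative power of $\log P$. Below a narrow window around this radius, beamforming with one common stream is optimal to within a constant. Above it, constellations modeled on Besicovitch sets take over. In particular, at a fixed radius, Gaussian linear designs lose an unbounded amount as $P\to\infty$. Nearly matching bounds on the minimum power for a common rate target follow.

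## 1. Introduction

A multiantenna base station never knows its channels exactly. Worst-case robust design confines each channel to a ball around its estimate and seeks the least power that guarantees every user a prescribed quality of service. With one beam per user and SINR constraints, this is a nonconvex problem with a natural semidefinite relaxation (SDR) [1].

Much work has asked whether the relaxation is tight, that is, whether beams are as good as transmit covariances of arbitrary rank. Song et al. [2] proved this for small errors. Wang and Shi [3] proved it when each user has a unique worst-case error, and gave a numerical counterexample to unconditional tightness. Ma et al. [4] found a verifiable sufficient condition. Behind these results lies a larger question: how much power does robust transmission need when any code is allowed, and when do linear designs come close to that minimum?

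Two facts are known about this question. First, beamforming alone saturates at high power, and a stream decoded by all users removes the saturation. This is rate splitting [5, 6]. Second, Davoodi and Jafar [7], settling a conjecture of Lapidoth, Shamai, and Wigger [8], showed that errors with $\epsilon^2=P^{-\alpha}$, $0\le\alpha\le1$, allow $1+(K-1)\alpha$ degrees of freedom. Their argument leaves a gap of order $\log\log P$ in rate, which is an unbounded factor in power.

This paper determines that term for every number of users, and uniformly in the error radius. We assume that the errors may vary from symbol to symbol and that robust beamforming is feasible at the target $K-1$. Put

$$\eta=\frac12+\frac13+\dots+\frac1K,\qquad \nu=\frac{\eta}{K-1-\eta}.$$

Theorem 12 has the following consequences as $P\to\infty$.

- If $\epsilon^2\le(\log P)^{-\nu'}$ for a fixed $\nu'>\nu$, rate splitting is within a constant of the sum capacity. This covers $\epsilon^2=P^{-\alpha}$ for every $\alpha>0$.
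- If $\epsilon^2\ge(\log P)^{-\nu'}$ for a fixed $\nu'<\nu$, beamforming, the SDR, and Gaussian rate splitting all lose an unbounded amount.
- For a fixed radius, the sum capacity is $\log P+\eta\log\log P+O(\log\log\log P)$.

The new scheme reverses the situation of [3], where a design is governed by one worst-case error per user. We use a constellation with many digits, and different errors in the ball flatten different digits. The interference then occupies a small area for every admissible error.

Several ingredients have earlier sources. The constellation adapts the digit construction of planar Besicovitch sets (see Keich [9], and Córdoba [10] for the matching bound), combined with asymmetric complex signaling [11]. Messages for subsets of users, and averaging over orders of the users, produce harmonic numbers in the work of Maddah-Ali and Tse [12] on delayed feedback. No feedback is used here. Our converse starts from the collision estimate of [7], and Lemma 7 uses a comparison of the kind studied by Burkholder [13]. The converse then describes the transmitted codeword one receiver at a time. It pays the double logarithm only when a receiver resolves a symbol more finely than all its predecessors.

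Section 2 gives the model and the problems. Section 3 constructs two transmission schemes, and Section 4 proves that the better of them is tight. Section 5 gives the consequences for power minimization, and Section 6 concludes.

*Notations.* Logarithms are natural, and $b=\log4$. We write $x^+=\max\{x,0\}$, and $s\wedge\tau$ for the componentwise minimum. $H(\cdot)$ and $I(\cdot\,;\cdot)$ denote entropy and mutual information. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the numbers of users and antennas, the channel estimates, the numbers $\bar\epsilon_k$ below, and the error densities in the fading model. They never depend on $\epsilon$, $P$, or the block length.

## 2. Signal Model and Problem Formulation

### 2.1. Signal Model

A base station with $M$ antennas serves $K\ge2$ users. In slot $t$ it sends $x_t\in\mathbb C^M$, and user $k$ receives

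$$y_k(t)=h_k(t)^Hx_t+\omega_k(t).$$

The noises are independent circular Gaussian variables, normalized to unit variance. The channels lie in the balls

$$U_k=\{\tilde h_k+\epsilon\delta:\ \|\delta\|\le\bar\epsilon_k\},\qquad 0<\epsilon\le1,$$

where $\tilde h_k$ and $\bar\epsilon_k>0$ are fixed. Receiver $k$ knows its channels, while the transmitter knows only the balls. Throughout,

$$a=\log\epsilon^{-2},\qquad \ell=\log\log(16+P\epsilon^2).$$

### 2.2. Robust Transmit Beamforming Problem

The robust beamforming problem is

$$\min\sum_k\|g_k\|^2\quad\text{s.t.}\quad\frac{|h^Hg_k|^2}{1+\sum_{i\ne k}|h^Hg_i|^2}\ge\gamma_k\quad\forall h\in U_k,\ k=1,\dots,K.\tag{RP}$$

Its relaxation (SDR) replaces $g_kg_k^H$ by a matrix $G_k\succeq0$.

**Assumption A.** For $\epsilon=1$, problem (RP) is feasible with $\gamma_1=\dots=\gamma_K=K-1$.

By zero forcing, this holds for any linearly independent estimates when the $\bar\epsilon_k$ are small enough.

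**Lemma 1.** *Under Assumption A, for every $\epsilon$ there are beams with $\|g_k\|\le C$ and a number $0<\vartheta\le\min\{1,C\epsilon\}$ such that, for all $k$ and $h\in U_k$,*

$$|h^Hg_k|-\sum_{i\ne k}|h^Hg_i|\ge c,\qquad \sum_{i\ne k}|h^Hg_i|\le\vartheta|h^Hg_k|.\tag{1}$$

*Proof.* By the Cauchy–Schwarz inequality and compactness, the feasible point in Assumption A satisfies (1) with $\vartheta=1$. The matrix $(\tilde h_k^Hg_i)$ is then strictly diagonally dominant, so the estimates are linearly independent. For $\epsilon$ below a constant $\epsilon_0$, take zero-forcing beams, with $\tilde h_k^Hg_i=1$ for $i=k$ and $0$ otherwise. For $\epsilon\ge\epsilon_0$, keep the feasible point. □

A *Gaussian linear design* sends a sum of independent circular Gaussian streams, one for each nonempty set $S$ of users. Their covariances satisfy $\sum_S\operatorname{Tr}G_S\le P$. Receiver $k$ decodes the streams with $k\in S$ and treats the others as noise. The rates must obey the resulting multiple-access bounds for every $h\in U_k$. This class contains (RP), (SDR), and the robust rate splitting of [6].

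**Proposition 2.** *The sum rate of a Gaussian linear design is at most $\log(1+P)+(K-1)a+C$.*

*Proof.* Let $q_k$ be the total power of the streams with $\min S\ge k$. For any $G\succeq0$, an error along a top eigenvector of $G$, with suitable phase, gives $h\in U_k$ with $h^HGh\ge c\epsilon^2\operatorname{Tr}G$. Receiver $k$ treats the streams with $\min S>k$ as noise. For $k<K$, the streams with $\min S=k$ therefore have total rate at most

$$\log\Big(1+\frac{Cq_k}{1+c\epsilon^2q_{k+1}}\Big)\le\log\frac{1+q_k}{1+q_{k+1}}+a+C.$$

For $k=K$ the bound is $\log(1+q_K)+C$. Add these bounds. □

### 2.3. Robust Transmission with Arbitrary Codes

A code of length $n$ carries independent uniform messages, with $\lceil e^{nR_k}\rceil$ values for user $k$. It maps each tuple $w=(w_1,\dots,w_K)$ to a word with $\sum_t\|x_t(w)\|^2\le nP$. The terminals may share a random seed that is independent of everything else. We consider two models.

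- *Worst-case model.* The error probability, averaged over messages, noise, and seed, must tend to zero uniformly over all channel sequences with $h_k(t)\in U_k$.
- *Fading model.* The normalized errors $\delta_k(t)$ are independent over time and independent of the messages and noise. Each has a fixed bounded density on its ball. The error probability is also averaged over the channels.

In either model, $R_\Sigma$ is the supremum of achievable sum rates, and $R_{\rm sym}$ is the supremum of rates achievable by all users at once. The counterpart of (RP) with a common target $\gamma$ is

$$P^*(\gamma)=\inf\{P:\ R_{\rm sym}\ge\log(1+\gamma)\}.$$

A code for the worst-case model also works in every fading model. It thus suffices to construct codes for the former and prove the converse for the latter.

## 3. Two Robust Transmission Schemes

The first lemma says that the cost of interference is determined by the area it occupies.

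**Lemma 3.** *A receiver observes $y_t=z_t+z_t'+\omega_t$ in $m$ slots. Here $z$ is a word from a random codebook whose entries are all independent, and the entries in slot $t$ have density at most $1/\alpha_t$. The interference $z'$ is independent of this codebook, and $z_t'$ lies in a known set $E_t$ covered by $\beta_t$ unit discs. If the logarithm of the codebook size is at most $\sum_t\log(\alpha_t/\beta_t)-Cm$, the word can be decoded with error probability at most $1/m+e^{-m}$.*

*Proof.* Accept a word $z$ if $\sum_t\operatorname{dist}(y_t-z_t,E_t)^2\le2m$. By Chebyshev's inequality, the true word fails with probability at most $1/m$. Any other word is independent of $y$, so it passes with probability at most

$$e^{2m}\prod_t\alpha_t^{-1}\int e^{-\operatorname{dist}(z,E_t)^2}dz\le C^m\prod_t\frac{\beta_t}{\alpha_t}.$$

Apply the union bound. □

We next construct the constellation. Let $Q=\{z:|\operatorname{Re}z|<1,\ |\operatorname{Im}z|<1\}$ and $N\ge1$. Take independent digits, with $d_0$ uniform on $Q$ and $d_1,\dots,d_N$ uniform on $\{(\pm1\pm i)/2\}$. For beams $u,v$ of norm at most $C$, define

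$$\xi(u,v)=\sum_{m=0}^N\rho^m\big(d_mu+\sigma_m\bar d_mv\big),\qquad\sigma_m=\frac{2m}N-1,\qquad\rho=2\Big(1+\frac{C_1}N\Big).$$

Since $\rho^m\le e^{C_1}2^m$, we have $\|\xi\|\le C2^N$.

**Lemma 4.** *For a large enough constant $C_1$, the following hold whenever $\|h\|\le C$.*

*(i) If $|h^Hu|-|h^Hv|\ge c$, then $h^H\xi$ has density at most $C4^{-N}$.*

*(ii) If $|h^Hu|\le|h^Hv|\le C\epsilon$, then $h^H\xi$ lies in a union of $C4^N/N$ discs of radius $\epsilon$.*

*Proof.* Let $L_\sigma z=(h^Hu)z+\sigma(h^Hv)\bar z$, a real-linear map of the plane. Its least singular value is $\big||h^Hu|-|\sigma||h^Hv|\big|$. Put $z_m=\sum_{j\le m}\rho^jL_{\sigma_j}d_j$, so that $z_N=h^H\xi$.

(i) We have $\|L_{\sigma_m}^{-1}\|\le C$ and $\|L_{\sigma_m}-L_{\sigma_{m-1}}\|\le C/N$. Choose $C_1$ so that $L_{\sigma_{m-1}}Q\subset(1+C_1/N)L_{\sigma_m}Q$.

We show by induction that $z_m\in\rho^mL_{\sigma_m}Q$, with density at most $C4^{-m}$ for a fixed $C$. This holds for $m=0$. If it holds for $m-1$, then $z_{m-1}\in\rho^mL_{\sigma_m}(Q/2)$, and hence $z_m\in\rho^mL_{\sigma_m}(d_m+Q/2)$. The four squares $d_m+Q/2$ are disjoint subsets of $Q$. So the inclusion persists, and the density bound is divided by four.

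(ii) Choose $\sigma\in[0,1]$ for which $L_\sigma$ is singular, and put $J=\lceil N(1+\sigma)/2\rceil$. For $m\le J$ we have $|\sigma_m-\sigma|\le2(J-m+1)/N$. Therefore

$$\Big|z_J-L_\sigma\sum_{m\le J}\rho^md_m\Big|\le\frac{C\epsilon}N\sum_{m\le J}2^m(J-m+1)\le\frac{C\epsilon2^J}N.$$

Thus $z_J$ lies in a fixed rectangle with sides $C\epsilon2^J$ and $C\epsilon2^J/N$. Since $2^J\ge N/2$, this rectangle is covered by $C4^J/N$ discs of radius $\epsilon$. The remaining digits produce at most $4^{N-J}$ translates of it. □

**Proposition 5.** *Under Assumption A, for $P\ge\epsilon^{-2}$ in the worst-case model,*

$$KR_{\rm sym}\ge\log P+\max\{(K-1)a,\ \eta(a+\ell)\}-C.$$

*Proof.* Both schemes below use independent random codebooks, which form the shared seed. Their power is at most $CP$ in every slot. Scaling it down to $P$ changes the rates in Lemma 3 by a constant. A negative rate is replaced by zero.

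*Rate splitting.* Send $\sqrt P\,z_0\sum_kg_k+\epsilon^{-1}\sum_kz_kg_k$, where $z_0,\dots,z_K$ are code symbols uniform on $Q$. Every receiver first decodes $z_0$. By (1), Lemma 3 applies with $\alpha=cP$ and $\beta=C\epsilon^{-2}$. Receiver $k$ subtracts this stream and decodes $z_k$, with $\alpha=c\epsilon^{-2}$ and $\beta=C$. The sum rate is $\log P+(K-1)a-C$, and the common message is shared equally.

*Layered constellations.* Let $N=\max\{1,\lfloor\log(P\epsilon^2)/(Kb)\rfloor\}$. Divide the slots equally among the permutations $\pi$ of the users, and put $S_i=\{\pi(1),\dots,\pi(i)\}$. In a slot of type $\pi$, send

$$x=\epsilon^{-1}\sum_{i=1}^K2^{(i-1)N}\xi_i,\qquad\xi_i\text{ distributed as }\xi\Big(\sum_{k\in S_i}g_k,\ \vartheta g_{\pi(i+1)}\Big),$$

where $g_{\pi(K+1)}=0$. Each nonempty set $S$ has one message. Its codeword supplies layer $i=|S|$ in all slots with $S_i=S$.

Receiver $k$ decodes the messages with $k\in S$ in order of decreasing $|S|$. When it reaches $S$, the higher layers in the relevant slots belong to supersets of $S$ and have been removed. By (1) and Lemma 4(i), we may take $\alpha=c\epsilon^{-2}4^{iN}$. For the lower layers there are three cases.

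- If $i=1$, there are no lower layers, and $\beta=1$.
- If $i\ge2$ and $k\ne\pi(i)$, their amplitude gives $\beta=C\epsilon^{-2}4^{(i-1)N}$.
- If $i\ge2$ and $k=\pi(i)$, Lemma 4(ii) covers layer $i-1$ by $C4^N/N$ discs of radius $2^{(i-2)N}$. The layers below it do not use $g_k$, so their received amplitude is at most $C2^{(i-2)N}$. Hence $\beta=C4^{(i-1)N}/N$.

Each $k\in S$ equals $\pi(i)$ in a fraction $1/i$ of the slots of $S$. By Lemma 3, the sets of size one carry total rate $bN+a-C$. The sets of size $i\ge2$ carry total rate $bN+(a+\log N)/i-C$. The sum is

$$KbN+a+\eta(a+\log N)-C\ \ge\ \log P+\eta(a+\ell)-C.$$

Sharing each message equally among the members of its set gives equal rates. □

## 4. Tightness of the Two Schemes

The upper bound does not use Assumption A. Fix $\epsilon$, a power $P\ge\epsilon^{-2}$, and rates that are achievable in a fading model. Let $A=\lceil\log_2(1/\epsilon)\rceil$. From now on, $N$ is the least integer with $N\ge16$ and $2^N\ge\epsilon\sqrt{2MP}$. Then

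$$b(N+A)\le\log P+C,\qquad bA\le a+C,\qquad\log N\le\ell+C.\tag{2}$$

The *level* $\tau(\Delta)$ of $\Delta\in\mathbb C^M$ is the least integer $\tau\ge0$ with $\epsilon\|\Delta\|\le2^\tau$.

### 4.1. Reduction to a Subcode

Fix a seed whose error probability is at most the average. At least half of the message tuples then have uniformly vanishing error probability. Partition $\mathbb C^{Mn}$ into cubes of side $\sqrt P$. By comparing volumes, at most $C^n$ of them meet the ball of radius $\sqrt{nP}$. Keep the good tuples whose words lie in the most populated cube. They form a set $\Omega$ with

$$\log|\Omega|\ge n\sum_kR_k-Cn,\qquad\tau(x_t(w)-x_t(w'))\le N\quad(w,w'\in\Omega).\tag{3}$$

For a nonempty $\Omega'\subset\Omega$, let $W$ have the uniform law $\mu$ on $\Omega'$, and put $X=x(W)$. For a given user $k$, write $\mathbf h=(h_t)$ for its channels and $Y$ for its output. Let $p$ be the density of $Y$ given $\mathbf h$. For large $n$, Fano's inequality gives

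$$H(W_k\mid Y,\mathbf h)\le n\qquad\text{for every }\Omega'.\tag{4}$$

Draw a fresh tuple $\hat W$ from the posterior law of $W$ given $(Y,\mathbf h,W_k)$, and define

$$T_{k,t}=\tau\big(X_t-x_t(\hat W)\big).$$

This is the scale down to which receiver $k$ resolves the symbol $X_t$. We take the vectors $T_1,\dots,T_K$ to be independent given $W$.

### 4.2. Smoothing Estimates

For $y\in\mathbb C$ and integers $j,r\ge0$, define

$$\chi(y)=e^{-|y|^2/2},\qquad\psi_j(y)=\frac{4^{-j}}{(1+2^{-j}|y|)^3},\qquad\kappa_r=\psi_r+\sum_{r\le j\le N}\Big(\frac1N+\frac1{(j+1)^2}\Big)\psi_j.$$

The kernel $\kappa_r$ is radial and decreasing, and it satisfies

$$\int\kappa_r\le C,\qquad\kappa_r(y+y')\le(1+2^{-r}|y'|)^3\kappa_r(y).\tag{5}$$

We also need the weights $\theta(j)=\max\{(j+1)^{-2},1/\log N\}$. Put $\theta_0(j)=\theta(j)$ for $j<N$, and $\theta_0(N)=1$.

Write $h=\tilde h_k+\epsilon\delta$. Let $E_0$ denote expectation when $\delta$ is uniform on the real cube $[-\bar\epsilon_k,\bar\epsilon_k]^{2M}$. Since the true density is bounded, $Ef\le CE_0f$ for $f\ge0$. Let $\mathcal F_m$ be the $\sigma$-field obtained by dividing every side of the cube into $2^m$ equal parts.

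**Lemma 6.** *If $\tau(\Delta)=j$ and $0\le i\le j$, then at every point of the cube,*

$$E_0[\chi(h^H\Delta)\mid\mathcal F_{j-i}]\le C\psi_i(h^H\Delta).$$

*Proof.* On a cell of $\mathcal F_{j-i}$, the quantity $h^H\Delta$ varies by at most $C_22^i$, for a constant $C_2\ge1$. Let $y$ be its value at the given point. If $|y|\ge2C_22^i$, then throughout the cell

$$\chi\le e^{-|y|^2/8}\le C|y|^{-3}\le C\psi_i(y).$$

Otherwise $\psi_i(y)\ge c4^{-i}$. For $i=0$, the bound $\chi\le1$ suffices. For $i\ge1$, some coordinate of $\epsilon\Delta$ has modulus at least $c2^j$. The corresponding coordinate of $\delta$ is uniform on a square of side $2\bar\epsilon_k2^{i-j}$. So $h^H\Delta$ has conditional density at most $C4^{-i}$, and the claim follows because $\chi$ is integrable. □

**Lemma 7.** *Take finitely many positive weights $\varpi_i$ and vectors $\Delta_{i,t}$ of levels $\tau_{i,t}\le N$. For any integers $r_t\ge0$,*

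$$E\log\sum_i\varpi_i\prod_t\theta(\tau_{i,t})\chi(h_t^H\Delta_{i,t})\le E\log\sum_i\varpi_i\prod_t4^{(r_t-\tau_{i,t})^+}\kappa_{r_t}(h_t^H\Delta_{i,t})+Cn.$$

*Proof.* Replace the factors one slot at a time, conditioning on the other channels and absorbing their factors into the weights. This reduces the claim to $n=1$. Put

$$f_j=\sum_{i:\tau_i=j}\varpi_i\chi(h^H\Delta_i),\qquad D=\sum_i\varpi_i4^{(r-\tau_i)^+}\kappa_r(h^H\Delta_i).$$

By Jensen's inequality, it suffices to prove $E_0[\sum_j\theta(j)f_j/D]\le C$.

Let $\bar f_j=E_0[f_j\mid\mathcal F_{(j-r)^+}]$. Note that $\psi_j\le4^{r-j}\psi_r$ for $j\le r$. Lemma 6, used at the scales $j$ and $\min\{j,r\}$, gives the pointwise bounds

$$\sum_j\Big(\frac1N+\frac1{(j+1)^2}\Big)E_0f_j\le CD,\qquad\sum_j\bar f_j\le CD.\tag{6}$$

The first bound implies $E_0[\sum_j(j+1)^{-2}f_j/D]\le C$.

Next, put $B_{-1}=N^{-1}\sum_jE_0f_j$ and $B_j=B_{j-1}+\bar f_j$. Then $B_j$ is $\mathcal F_{(j-r)^+}$-measurable, and $B_j\le CD$ by (6). Hence

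$$E_0\sum_j\frac{f_j}D\le CE_0\sum_j\frac{f_j}{B_j}=CE_0\sum_j\frac{\bar f_j}{B_j}\le CE_0\log\frac{B_N}{B_{-1}}\le C\log(N+1).$$

Since $\theta(j)\le(j+1)^{-2}+1/\log N$, the two estimates prove the claim. □

For a vector $r$, let $\kappa_r$ denote the product kernel on $\mathbb C^n$. Define

$$\Lambda_k=\min\Big\{n\log N,\ \frac{\log E\int p^2-E\log p(Y)}{\log N}\Big\}.$$

**Lemma 8.** *Let $s\in\{0,\dots,N\}^n$ be random, with arbitrary dependence on $(Y,\mathbf h)$. Fix $A'\in\{0,A\}$ and put $r_t=s_t+A'$. Then*

$$E\log(\kappa_r*p)(Y)\le E\log p(Y)-E\sum_t\log\theta_0(s_t)+\Lambda_k+Cn.$$

*Proof.* We use two standard facts about the Hardy–Littlewood maximal function $f^*$ in the plane [14, Chapters I and III]. First, $\|f^*\|_q\le C(q-1)^{-1}\|f\|_q$ for $1<q\le2$. Second, $\kappa*f\le(\int\kappa)f^*$ for a nonnegative radial decreasing kernel $\kappa$.

For $f\ge0$ on $\mathbb C$, let $\mathcal Mf=\max_{0\le j\le N}\theta_0(j)\,\kappa_{j+A'}*f$. Then

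$$\mathcal Mf\le\kappa_{N+A'}*f+\sum_j\frac{\kappa_{j+A'}*f}{(j+1)^2}+\frac{Cf^*}{\log N}.$$

So $\mathcal M$ has norm at most $C$ on $L^q$ for $q=1+1/\log N$. Bounding the maximum by a sum shows that its norm on $L^1$ is at most $CN$.

Apply $\mathcal M$ to $p$ in each of the $n$ variables, and call the result $\hat p$. It dominates $\prod_t\theta_0(s_t)\,\kappa_r*p$ for every $s$. It remains to bound $E\log(\hat p/p)(Y)$.

Fix $\mathbf h$. Jensen's inequality gives $E\log(\hat p/p)\le\log\int\hat p\le n\log N+Cn$. It also gives $\int p^q\le(\int p^2)^{q-1}$, and therefore

$$qE\log\frac{\hat p}p\le\log\int\hat p^{\,q}-(q-1)E\log p\le Cn+(q-1)\Big(\log\int p^2-E\log p\Big).$$

The last bracket is nonnegative, so the factor $q$ may be dropped. Average over $\mathbf h$ and use the concavity of the logarithm. □

### 4.3. Describing the Codeword One Receiver at a Time

A random variable $V$ *locates $X$ at level $s$* if it determines $s\in\{0,\dots,N\}^n$ and vectors $\hat x_t$ with $\epsilon\|X_t-\hat x_t\|\le2^{s_t+1}$.

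The offset $A'=A$ is always called *admissible*. The offset $A'=0$ is admissible for user $k$ if, in addition, $|\tilde h_k^H(X_t-\hat x_t)|\le2^{s_t+1}$ for all $t$. In both cases, $r_t=s_t+A'$ satisfies

$$|h^H(X_t-\hat x_t)|\le C2^{r_t}\qquad(h\in U_k).\tag{7}$$

For scalar levels, put $\lambda(s,\tau)=0$ if $\tau\ge s$, and otherwise

$$\lambda(s,\tau)=\min\{\log N,\ 2\log(\tau+1),\ 2\log(s-\tau)\}.$$

Then $\sum_{\tau=0}^se^{-\lambda(s,\tau)}\le6$. Define the cost

$$F_{A'}(s,\tau)=b(s+A'-\tau)^++\lambda(s,\tau)-\log\theta(\tau)-\log\theta_0(s).$$

**Lemma 9.** *Let $V$ locate $X$ at level $s$, let $A'$ be admissible for user $k$, and let $\Psi$ be any real function of a message tuple and a level vector. There is a random variable $V'$ that determines $(V,W_k)$, locates $X$ at some level $s'$, and satisfies*

$$I(W;V')+E\Psi(W,s')\le I(W;V)+E\Big[\sum_tF_{A'}(s_t,T_{k,t})+\Psi(W,s\wedge T_k)\Big]+\Lambda_k+Cn.$$

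*Here $T_k$ is independent of $V$ given $W$.*

*Proof.* Generate the channels $\mathbf h$ and the noise $\omega$ of user $k$ independently of $(W,V)$. For $w'\in\Omega'$, put $\Delta_t=X_t-x_t(w')$, $\tau_t=\tau(\Delta_t)$, and $s'=s\wedge\tau$. Given $(W,V,\mathbf h)$, draw $W'$ with probabilities

$$\mathsf P(w')=\frac1{Z_1}\,\mu(w')\,\mathbf 1\{w_k'=W_k\}\,e^{-\Psi(W,s')}\prod_te^{-\lambda(s_t,s_t')}\kappa_{r_t}(h_t^H\Delta_t),$$

where $Z_1$ normalizes the sum. Set $V'=(V,\mathbf h,W',s')$. This determines $W_k$. It locates $X$ at level $s'$ if we replace $\hat x_t$ by $x_t(W')$ wherever $s_t'<s_t$.

*Step 1: the information in $V'$.* Put

$$Z_2=\sum_{w'}\mu(w')\prod_t\kappa_{r_t}\big(h_t^H(\hat x_t-x_t(w'))\big).$$

On pairs $(w',s')$ with $s'\le s$, define

$$\mathsf Q(w',s')=\frac{\mu(w')}{6^nZ_2}\prod_te^{-\lambda(s_t,s_t')}\kappa_{r_t}\big(h_t^H(\hat x_t-x_t(w'))\big).$$

This has total mass at most one and depends only on $(V,\mathbf h)$. Therefore

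$$I(W;V')-I(W;V)=I(W;W',s'\mid V,\mathbf h)\le E\log(\mathsf P/\mathsf Q).$$

By (5) and (7), $\mathsf P/\mathsf Q\le C^ne^{-\Psi(W,s')}Z_2/Z_1$. Hence

$$I(W;V')+E\Psi(W,s')\le I(W;V)+E\log Z_2-E\log Z_1+Cn.\tag{8}$$

*Step 2: an upper bound on $Z_2$.* By (5) and (7),

$$\kappa_{r_t}\big(h_t^H(\hat x_t-x_t(w'))\big)\le(C+|\omega_t|)^3\,\kappa_{r_t}\big(Y_t-h_t^Hx_t(w')\big).$$

By (5), $\kappa_{r_t}$ is also at most $C$ times its convolution with the noise density. Summing over $w'$ gives $E\log Z_2\le E\log(\kappa_r*p)(Y)+Cn$. Lemma 8 now yields

$$E\log Z_2\le E\log p(Y)-E\sum_t\log\theta_0(s_t)+\Lambda_k+Cn.\tag{9}$$

*Step 3: a lower bound on $Z_1$.* Put

$$\phi(w')=\Psi(W,s\wedge\tau)+\sum_t\big[b(r_t-\tau_t)^++\lambda(s_t,\tau_t)-\log\theta(\tau_t)\big].$$

Condition on $(W,V)$. Apply Lemma 7 to the tuples with $w_k'=W_k$, using the weights $\mu(w')e^{-\phi(w')}/\prod_t\theta(\tau_t)$. The sum on the right side of that lemma is exactly $Z_1$. Thus

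$$E\log Z_1\ge E\log\sum_{w':\,w_k'=W_k}\mu(w')e^{-\phi(w')}\prod_t\chi(h_t^H\Delta_t)-Cn.$$

Since $|z+\omega|^2\ge|z|^2/2-|\omega|^2$, the product is at least $e^{-\|\omega\|^2}p(Y\mid w',\mathbf h)$. By Bayes' rule,

$$\sum_{w':\,w_k'=W_k}\mu(w')p(Y\mid w',\mathbf h)e^{-\phi(w')}=p(Y)\Pr(W_k\mid Y,\mathbf h)\,E\big[e^{-\phi(\hat W)}\mid W,V,Y,\mathbf h\big].$$

Jensen's inequality and (4) give

$$E\log Z_1\ge E\log p(Y)-E\phi(\hat W)-Cn.\tag{10}$$

The level vector of $\hat W$ is $T_k$. Substituting (9) and (10) into (8) proves the lemma. □

We now apply Lemma 9 to the users in any order, relabeled $1,\dots,K$. Start with a constant $V$ that locates $X$ at level $s^0$. Use an admissible offset $A_1$ for the first user, and $A_k=A$ for the others. Define $\Psi_K=0$ and, recursively,

$$\Psi_{k-1}(w,s)=E\Big[\sum_tF_{A_k}(s_t,T_{k,t})+\Psi_k(w,s\wedge T_k)\ \Big|\ W=w\Big].$$

With $\Psi=\Psi_k$ at step $k$, the inequalities telescope. The final $V$ determines $W$, so its mutual information with $W$ is $\log|\Omega'|$. Expanding $E\Psi_0(W,s^0)$, we obtain

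$$\log|\Omega'|\le E\sum_t\sum_kF_{A_k}(s_t^{k-1},T_{k,t})+\sum_k\Lambda_k+Cn,\qquad s^k=s^{k-1}\wedge T_k.\tag{11}$$

The joint law of the $T_k$ does not depend on the order chosen. A first use of (11) controls the terms $\Lambda_k$.

**Lemma 10.** *If $\log|\Omega|\ge nb(N+KA)$, then $\Lambda_k\le Cn$ for $\Omega'=\Omega$ and every $k$.*

*Proof.* Fix $k$ and $w\in\Omega$, and put $\Delta_t=x_t(w)-x_t(w')$. Classify the tuples $w'\in\Omega$ by their levels $\tau_t=\tau(\Delta_t)$ and by the squares, in grids of side $2^{\tau_t}$, that contain the numbers $\tilde h_k^H\Delta_t$.

Any member of a class $\Omega'$ locates that class at level $\tau$, with offset zero admissible for user $k$. Apply (11) to $\Omega'$ with user $k$ first. In slot $t$, the first terms of the costs telescope to at most $b\tau_t+(K-1)bA$. All other terms in (11) total at most $Cn\log N$. Hence

$$|\Omega'|\le\big(4^{(K-1)A}N^C\big)^n\prod_t4^{\tau_t}.$$

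By Lemma 6, $E\chi(h_t^H\Delta_t)\le C\psi_{\tau_t}(\tilde h_k^H\Delta_t)$. The suprema of $\psi_j$ over the squares of a grid of side $2^j$ sum to at most $C4^{-j}$. There are $(N+1)^n$ level vectors. For the output density $p$ of the whole set $\Omega$, it follows that

$$E\int p^2\le\frac1{|\Omega|^2}\sum_{w,w'}\prod_tE\chi(h_t^H\Delta_t)\le\frac{(4^{(K-1)A}N^C)^n}{|\Omega|}\le\big(4^{-(N+A)}N^C\big)^n.$$

Given $\mathbf h$, each $Y_t$ has variance at most $C4^{N+A}$. So $-E\log p(Y)\le nb(N+A)+Cn$. The numerator in the definition of $\Lambda_k$ is therefore at most $Cn\log N$. □

### 4.4. Averaging over the Order of the Users

**Lemma 11.** *Fix numbers $T_1,\dots,T_K\in\{0,\dots,N\}$. List them in uniformly random order, and put $s^0=N$ and $s^k=\min\{s^{k-1},T_k\}$. The mean $\bar F$ of $\sum_kF_A(s^{k-1},T_k)$ satisfies*

$$\bar F\le bN+\alpha+\max\{(K-1)\alpha,\ \eta(\alpha+\log N+C\log\log N)\}+C,\qquad\alpha=bA.$$

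*Proof.* Let $D=\lceil(\log N)^2\rceil$. It suffices to treat $A\le D$. Indeed, since $\eta<K-1$, the asserted bound at $A=D$ is at most $bN+KbD+C$, and each further unit of $A$ adds at most $Kb$ to $\bar F$.

The first terms of the costs sum to

$$b(N-T_{\min})+b\sum_k\big(A-(T_k-s^{k-1})^+\big)^+.\tag{12}$$

Each term $-\log\theta$ or $-\log\theta_0$ is at most $\min\{2\log(1+T_{\max}),\log\log N\}$.

Sort the $T_k$ increasingly, and split them into groups at every gap larger than $D$. Within a group, the values differ by at most $KD$.

*Case 1: one group.* Put $d=T_{\max}-T_{\min}\le KD$. A highest user follows a lowest one with probability $1/2$. The logarithmic costs total at most $6K\log(1+T_{\min})+6K\log(1+d)$. Using the term $-bT_{\min}$ in (12), we get

$$\bar F\le bN+K\alpha-\tfrac b2\min\{A,d\}+6K\log(1+d)+C.$$

If $d\le A$ or $\alpha\ge12K\log(1+KD)$, this is at most $bN+K\alpha+C$. Otherwise $\alpha\le C\log\log N$, and so $\bar F\le bN+C\log\log N$. Both bounds suffice.

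*Case 2: several groups.* Let the lowest group have $m$ members. Their contribution to the sum in (12) is at most $m\alpha$. Their $\lambda$-costs, together with $-bT_{\min}$, total at most $C\log\log N$.

Consider a higher group that occupies the sorted positions $i,\dots,e$, and let $j=e-i+1$. A member contributes to the sum in (12) only if it precedes all $i-1$ lower users. This has probability $1/i$, and the contribution is at most $\alpha$.

A member preceded by a lower user has no $\lambda$-cost. A member preceded by someone from its own group has $\lambda$-cost at most $2\log(KD)$. The remaining possibility is that the first of the lowest $e$ users belongs to this group. This has probability $j/e$ and costs at most $\log N$.

Consequently $\bar F\le bN+\alpha+G(\alpha,\log N)+C\log\log N$, where

$$G(\alpha,L)=(m-1)\alpha+\sum_{\text{higher groups}}j\Big(\frac\alpha i+\frac Le\Big).$$

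The coefficient of $L$ is at least $1/K$, so the error $C\log\log N$ can be absorbed into $L$. It remains to prove

$$G(\alpha,L)\le\max\{(K-1)\alpha,\ \eta(\alpha+L)\}\qquad(\alpha,L\ge0).\tag{13}$$

Put $\zeta=(K-1)/\eta$. By linearity, it suffices to check (13) on the two axes and at the crossing point $(\alpha,L)=(1,\zeta-1)$. The case $L=0$ is immediate. The case $\alpha=0$ follows from $j/e\le\sum_{r=i}^e1/r$.

At the crossing point, we claim that each higher group satisfies

$$j\Big(\frac1i+\frac{\zeta-1}e\Big)\le\zeta\sum_{r=i}^e\frac1r.\tag{14}$$

This is an equality for $j=1$. For $d=e-i\ge1$, the bound $i\ge2$ gives

$$\frac1j\sum_{r=i}^e\frac{1/r-1/e}{1/i-1/e}=\frac1j\sum_{x=0}^d\frac{d-x}d\cdot\frac i{i+x}\ge\frac1j\sum_{x=0}^d\frac{2(d-x)}d\cdot\frac1{2+x}\ge\frac1j\sum_{x=0}^d\frac1{2+x}\ge\frac1\zeta.$$

The middle inequality is Chebyshev's sum inequality: both factors decrease in $x$, and the first has mean one. The last inequality holds because $1/\zeta$ is the mean of $1/2,\dots,1/K$, and $d+2\le K$. Rearranging proves (14).

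Summing (14) over the higher groups gives

$$G(1,\zeta-1)\le(m-1)+(K-1)-\zeta\sum_{r=2}^m\frac1r\le K-1,$$

again by comparing means. This proves (13). □

**Theorem 12.** *Let $K\ge2$, $0<\epsilon\le1$, and $P\ge\epsilon^{-2}$. In both the worst-case model and the fading model,*

$$R_\Sigma\le\log P+\max\{(K-1)a,\ \eta(a+\ell+C\log\ell)\}+C.$$

*Under Assumption A, also*

$$R_\Sigma\ge KR_{\rm sym}\ge\log P+\max\{(K-1)a,\ \eta(a+\ell)\}-C.$$

*Proof.* The lower bound is Proposition 5. If $\log|\Omega|<nb(N+KA)$, the upper bound follows from (2) and (3).

Otherwise, apply (11) to $\Omega$, with $s_t^0=N$ and every offset equal to $A$. By Lemma 10, each $\Lambda_k$ is at most $Cn$. Average (11) over the $K!$ orders. Lemma 11 applies in every slot, for every realization of $(T_{1,t},\dots,T_{K,t})$. Now use (2) and (3). □

## 5. Consequences for Robust Design

The two expressions in Theorem 12 cross at $a=\nu\ell$. For large $P$, this means that $\epsilon^2$ is of order $(\log P)^{-\nu}$.

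| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Coefficient $\eta$ | $1/2$ | $5/6$ | $13/12$ | $77/60$ |
| Critical exponent $\nu$ | $1$ | $5/7$ | $13/23$ | $77/163$ |

Suppose that Assumption A holds. If $a\ge\nu(\ell+C\log\ell)$, then

$$R_\Sigma=\log P+(K-1)\log\epsilon^{-2}+O(1),$$

and rate splitting attains this value. If $a<\nu\ell$, Proposition 2 shows that every Gaussian linear design falls short of the worst-case sum capacity by at least $(K-1-\eta)(\nu\ell-a)-C$.

In the remaining range $P<\epsilon^{-2}$, the beams of Lemma 1 keep the interference bounded. They come within a constant of the bound $K\log(1+P)+C$ given by the single-user capacities.

We finally return to power minimization.

**Corollary 13.** *Suppose that Assumption A holds and $\gamma\ge\epsilon^{-2}$. Put $L=\log(16+\gamma\epsilon^2)$. In both models,*

$$c\,\gamma^K\min\Big\{\epsilon^{2(K-1)},\Big(\frac{\epsilon^2}{L(\log L)^C}\Big)^\eta\Big\}\le P^*(\gamma)\le C\,\gamma^K\min\Big\{\epsilon^{2(K-1)},\Big(\frac{\epsilon^2}L\Big)^\eta\Big\}.$$

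*Proof.* Let $P_0=\gamma^K\min\{\epsilon^{2(K-1)},(\epsilon^2/L)^\eta\}$. Then

$$(\gamma\epsilon^2)^KL^{-\eta}\le P_0\epsilon^2\le(\gamma\epsilon^2)^K.$$

Thus $P_0\epsilon^2\ge c$, and $\ell=\log L+O(1)$ at $P=P_0$. The lower bound in Theorem 12, at a large constant multiple of $P_0$, gives $P^*\le CP_0$.

The single-user capacity gives $P^*\ge c\gamma$. Hence $P=\max\{2P^*,\epsilon^{-2}\}$ satisfies $P\le CP^*\le CP_0$, and $\ell\le\log L+C$ at this power. Apply the upper bound in Theorem 12 with $R_\Sigma\ge K\log\gamma$. □

For a fixed radius, the minimum power is therefore $\gamma^K(\log\gamma)^{-\eta+o(1)}$ as $\gamma\to\infty$. Gaussian linear designs need power at least $c\gamma^K$.

## 6. Conclusion

Under Assumption A, and for errors that may vary from symbol to symbol, we have determined the sum capacity of the robust MISO downlink for every number of users, uniformly in the error radius. For small radii, beamforming with a common stream is optimal among all codes to within a constant. For larger radii, layered constellations gain a double logarithm with coefficient $1/2+\dots+1/K$, and no code improves this coefficient.

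Three limitations remain. A triple-logarithmic gap separates the bounds in the second regime and near the transition. The constants have not been optimized, so no gain at practical power levels is claimed. Finally, the schemes also work when the errors are frozen over a whole codeword, but the converse uses their independence over time and does not cover that case.
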